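# The Power Price of Worst-Case Robustness in Amplify-and-Forward MIMO Relaying

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a two-hop amplify-and-forward MIMO relay that knows its first hop exactly and its second hop up to an error of spectral norm $\epsilon$, while the destination has perfect channel knowledge. Shen, Wang, Levy and Zhao stated that the mutual information (MI) and mean square error (MSE) problems of this model always have saddle points. Equivalently, not knowing the error would cost no relay power. We bound the true power ratio, or price, with lower bounds that hold for all linear precoders. For a given first hop, the price equals one for all second hops and targets if and only if a first-hop condition number $\kappa$ is at most 2. It never exceeds $1+\kappa$, and with two streams it can exceed $(1+\kappa)/16$. For a given second hop, we find its exact supremum over first hops and targets. We then consider other metrics, for first hops with $n$ equal gains. For the Schatten $p$-norm of the MSE matrix, $1\le p\le\infty$, the largest price is $n^{(1-1/p)/2}$ within a factor of 16. For the largest per-stream MSE it is unbounded with two antennas.**

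***Index Terms*— MIMO relaying, worst-case robust design, relay precoding, saddle point, power minimization, imperfect channel state information (CSI).**

## I. Introduction

An amplify-and-forward (AF) relay with several antennas must decide how to map the spatial modes of its first hop to those of its second. With perfect CSI, pairing the modes in order of strength is optimal for both MI [2] and MSE [3]. After an additional rotation, the same structure handles fairness metrics such as the largest per-stream MSE [4], [5].

When the transmitter only knows a ball containing the channel, a simple rule is to subtract the radius from every singular value and design for the resulting channel. For point-to-point capacity and a spectral-norm ball, this rule loses nothing. This was conjectured in [6] and proved in [7]. Other uncertainty sets and metrics are treated in [8], [9]. Shen, Wang, Levy and Zhao [1] applied the rule to AF relaying and stated that it always yields a saddle point for MI and MSE. A saddle-point statement for energy efficiency appears in [10].

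We ask how far this rule extends, and what any design must pay where it fails. We compare the relay power that guarantees a target with the power needed by a relay that is told the error. Borrowing a term from [11], we call the ratio the price of robustness. We are not aware of earlier bounds on it beyond the assertion in [1] that it equals one.

That assertion needs additional hypotheses. The proofs in [1] use its Lemma 2, by which a decreasing Schur-convex function reverses weak majorization. The correct requirement is Schur-concavity [12, 3.A.8]. For instance, $(2,2)\prec_w(3,1)$, yet $1/x_1+1/x_2$ is smaller at the first point. We therefore do not use Theorems 1 and 2 of [1]. We find the exact conditions on each hop that make them valid whatever the other hop and the power. Outside these conditions we determine the largest price, exactly in terms of the second hop and up to a constant in terms of the first-hop condition number.

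Section II formulates the problem. Sections III and IV treat a given first hop and a given second hop, and Section V treats other metrics. Section VI gives numerical values and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Singular values are in decreasing order, and $(x)_+=\max\{x,0\}$. Diagonal matrices are padded with zeros when necessary.

## II. System Model and Problem Formulation

### A. Signal Model

We use the model of [1], with $N_s\le\min\{N_r,N_d\}$, where $N_s,N_r,N_d$ count the source, relay and destination antennas. There is no direct link. After normalization, the relay and destination receive
$$y_r=\sqrt{\gamma_r}H_{sr}x+n_r,\qquad y_d=HFy_r+n_d,$$
where $x,n_r,n_d$ are independent standard complex Gaussian vectors.

Let $n\ge1$ be the rank of $H_{sr}$, and take a compact singular value decomposition
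$$\sqrt{\gamma_r}H_{sr}=US^{1/2}V^H,\qquad S=\operatorname{diag}(s_1,\dots,s_n),\quad s_1\ge\dots\ge s_n>0 .$$
Put $w_i=s_i/(1+s_i)$ and $W=\operatorname{diag}(w_i)$.

The part of $y_r$ orthogonal to the range of $U$ is independent noise, and forwarding it helps for no $H$. We may thus write $F=X(I+S)^{-1/2}U^H$ with an arbitrary $X\in\mathbb C^{N_r\times n}$. The relay power is then $\|X\|_F^2$.

The vector $u=(I+S)^{-1/2}U^Hy_r$ is white, and $V^Hx$ equals $W^{1/2}u$ plus an independent vector of covariance $I-W$. Hence the Wiener receiver estimates $V^Hx$ with error covariance
$$E=I-W+W^{1/2}TW^{1/2},\qquad T=(I+G)^{-1},\qquad G=X^HH^HHX. \tag{1}$$
The MSE is an increasing affine function of $\operatorname{tr}E$, and the MI is $-\frac12\log_2\det E$. Optimizing them amounts to minimizing
$$L_{\rm MSE}=\operatorname{tr}(WT),\qquad L_{\rm MI}=\ln\det(I+ST). \tag{2}$$
To treat both at once, set $(a_i,\chi)=(w_i,0)$ for MSE and $(a_i,\chi)=(s_i,1)$ for MI. Write $A=\operatorname{diag}(a_i)$.

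### B. Uncertainty Model

The relay knows only that $H$ lies in $\mathcal H=\{H:\|H-\hat H\|\le\epsilon\}$, where $\epsilon>0$. By unitary invariance we take $\hat H=\operatorname{diag}(\sigma_i)$. Let
$$d_i=(\sigma_i-\epsilon)_+,\qquad H_w=\operatorname{diag}(d_i)\in\mathcal H .$$
An *eigenmode precoder* has the form $X=\operatorname{diag}(\sqrt{q_i})$. On $H_w$ it gives $T=\operatorname{diag}(e_i)$, with $e_i=1/(1+q_id_i^2)$.

### C. Problem Formulation

For a loss $L$ and a target $\tau$, define
$$P_{\rm rob}=\inf\{\|X\|_F^2: L(X,H)\le\tau\text{ for all }H\in\mathcal H\},$$
$$P_{\rm csi}=\sup_{H\in\mathcal H}\ \inf\{\|X\|_F^2:L(X,H)\le\tau\}.$$
The first is the quality-of-service problem of [1, (32)–(33)]. We only consider targets with $0<P_{\rm csi}<\infty$. The *price* is
$$\Pi=P_{\rm rob}/P_{\rm csi}\ge1 .$$
For MI and MSE, $\Pi=1$ exactly when the problem of [1] with power budget $P_{\rm csi}$ has a saddle point.

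The denominator is described by Propositions 1 and 2 of [1], which we need in the following form.

*Proposition 1:* For MI and MSE, $P_{\rm csi}$ is the least power of an eigenmode precoder that meets the target on $H_w$. The optimal allocation $q$ is positive exactly on some set $\{1,\dots,\ell\}$. After a rescaling that preserves $\Pi$, the numbers $r_i=a_id_ie_i$, $i\le\ell$, satisfy
$$r_i^2=a_i(1+\chi r_i/d_i),\qquad w_id_i^2e_i^2\le1<w_id_i^2. \tag{3}$$

*Proof:* See Appendix II. ■

We call this allocation the *nominal design*. It is the precoder proposed in [1].

## III. The Price for a Given Source-Relay Channel

Define
$$\kappa=\sqrt{a_1/a_n}.$$
For MI, this is the ratio of the extreme nonzero singular values of $H_{sr}$. For MSE, it is $\sqrt{w_1/w_n}$.

We need two lemmas. The first gives a condition under which $H_w$ is the worst channel for an eigenmode precoder.

*Lemma 1:* Let $a_i,d_i,q_i$, $i\le\ell$, be arbitrary positive numbers, and put $e_i=1/(1+q_id_i^2)$ and $r_i=a_id_ie_i$. Suppose that a positive nondecreasing function $\zeta$ on $(0,\infty)$ satisfies
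$$r_i\ge\zeta(1/d_i)\ \text{ for all }i,\qquad r_i\le2\zeta(2/d_i)\ \text{ whenever }d_i>2\min_jd_j. \tag{4}$$
Then, for $X=\operatorname{diag}(\sqrt{q_i})$ and every $\ell\times\ell$ matrix $H$ with $\|H-\operatorname{diag}(d_i+\epsilon)\|\le\epsilon$,
$$\operatorname{tr}(AT)\le\sum_ia_ie_i,\qquad \det(I+AT)\le\prod_i(1+a_ie_i).$$

*Proof:* See Appendix III. ■

The second lemma applies to all precoders.

*Lemma 2:* Suppose $d_n>0$, and let
$$Q=\inf_{X\neq0}\ \|X\|_F^2\sup_{H\in\mathcal H}\operatorname{tr}(AG^{-1}),$$
where the trace is infinite for singular $G$. Then, for MI and MSE,
$$\liminf_{\tau\downarrow0}\Pi\ \ge\ Q\Big/\Big(\sum_{i=1}^n\sqrt{a_i}/d_i\Big)^2 .$$

*Proof:* See Appendix II. ■

*Theorem 1:* Fix the first hop and either metric in (2).

(a) If $\kappa\le2$, then for every $\hat H,\epsilon,\tau$ the nominal design and $H_w$ form a saddle point, and $\Pi=1$.

(b) For every $\hat H,\epsilon,\tau$, an explicit eigenmode precoder guarantees the target with power at most $(1+\kappa)P_{\rm csi}$.

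(c) If $\kappa>2$, then $\Pi>1$ for some $\hat H,\epsilon,\tau$.

(d) If $n=2$, then $\Pi>(1+\kappa)/16$ for some $\hat H,\epsilon,\tau$.

*Proof:* For an eigenmode precoder supported on the first $\ell$ modes, $T$ is block diagonal, with the identity as its second block. Deleting all but the first $\ell$ rows of $H$ can only increase the first block. In (a) and (b) we may therefore apply Lemma 1 to the leading $\ell\times\ell$ block of $H$.

(a) Let $R(a,y)$ be the positive root of $r^2=a(1+\chi ry)$. It is nondecreasing in both arguments, and
$$R(a,y)\ge\sqrt a,\qquad R(4a,y)=2R(a,2y).$$
Take $\zeta(y)=R(a_\ell,y)$. By (3), $r_i=R(a_i,1/d_i)\ge\zeta(1/d_i)$. If $\kappa\le2$, then also $r_i\le R(4a_\ell,1/d_i)=2\zeta(2/d_i)$. Lemma 1 shows that $H_w$ is worst for the nominal design, which is itself optimal for $H_w$.

(b) Keep this $\zeta$ and put $b_i=2\zeta(2/d_i)\ge2\sqrt{a_\ell}$. We change only the modes with $d_i>2d_\ell$ and $r_i>b_i$. On each of them we choose $e_i'<e_i$ and use the power $q_i'=(1/e_i'-1)/d_i^2$.

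For MSE, set $e_i'=e_ib_i/r_i$. Then (4) holds, so Lemma 1 guarantees the target. Moreover $e_i/e_i'\le\kappa/2$.

For MI, put $z_i=s_ie_i=r_i/d_i$ and $z_i'=b_i/d_i<z_i$, and define
$$e_i'=e_i\,\frac{1+1/z_i}{1+1/z_i'},\qquad s_i'=z_i'/e_i' .$$
Unchanged modes keep $s_i'=s_i$ and $e_i'=e_i$. Then $1/s_i'+e_i'=1/s_i+e_i$, so $s_i'\le s_i$. The changed modes have $s_i'd_ie_i'=b_i$, so (4) holds with the weights $s_i'$. On the active block, Lemma 1 gives
$$\det(S^{-1}+T)\le\det(S'^{-1}+T)\le\prod_i(1/s_i'+e_i')=\prod_i(1/s_i+e_i).$$
Thus the target is met. By (3), $r_i=\sqrt{s_i(1+z_i)}$, and hence
$$\frac{e_i}{e_i'}=\frac{z_i}{1+z_i}+\frac{r_i}{(1+z_i)b_i}\le1+\frac\kappa2 .$$

For both metrics, (3) shows that a changed mode has
$$e_i\le\frac1{\sqrt{w_i}\,d_i}<\frac1{2\sqrt{w_\ell}\,d_\ell}<\frac12.$$
Therefore
$$\frac{q_i'}{q_i}=1+\frac{e_i/e_i'-1}{1-e_i}\le1+\kappa .$$

(c) Fix $d_1\ge\dots\ge d_n>0$ and let $\hat H=\operatorname{diag}(d_1+\epsilon,\dots,d_n+\epsilon)$. We use only channels supported on the leading $n\times n$ block, so we may treat $H$ and $X$ as square.

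For $i<n$ and real $|h|\le\epsilon$, put $\eta=\epsilon-\sqrt{\epsilon^2-h^2}$. Let $H_{i,h}$ agree with $H_w$ except in rows and columns $i,n$, where it equals
$$\begin{bmatrix}d_i+\eta&h\\-h&d_n+\eta\end{bmatrix}.$$
The difference $H_{i,h}-\hat H$ is $\epsilon$ times an orthogonal matrix, so $H_{i,h}\in\mathcal H$. The off-diagonal entries of $(H_{i,h}^HH_{i,h})^{-1}$ are odd in $h$. As $\epsilon\to\infty$, its diagonal entries $i$ and $n$ tend to
$$\frac{d_n^2+h^2}{(d_id_n+h^2)^2}\quad\text{and}\quad\frac{d_i^2+h^2}{(d_id_n+h^2)^2}. \tag{5}$$
The other diagonal entries are $d_j^{-2}$.

The average of these matrices for $H_{1,h}$ and $H_{1,-h}$ is a diagonal matrix $\bar Y^2=\operatorname{diag}(\bar y_j^2)$. The average of $\operatorname{tr}(AG^{-1})$ is then $\operatorname{tr}(A\bar G^{-1})$, where $\bar G=X^H\bar Y^{-2}X$. Suppose that $\bar y_1\le\dots\le\bar y_n$, and let $g_1\ge\dots\ge g_n$ be the eigenvalues of $\bar G$. Facts F2 and F3 of Appendix I give
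$$\operatorname{tr}(A\bar G^{-1})\ge\sum_j a_j/g_j,\qquad \|X\|_F^2\ge\sum_j\bar y_j^2g_j.$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$\liminf_{\tau\downarrow0}\Pi\ge\left(\frac{\sum_j\sqrt{a_j}\,\bar y_j}{\sum_j\sqrt{a_j}/d_j}\right)^2. \tag{6}$$

Choose distinct $d_j$ with $d_n=1$ and $d_1=1/y$. In the limit (5), the derivative of $\sum_j\sqrt{a_j}\bar y_j$ with respect to $h^2$ at zero is
$$\tfrac12\sqrt{a_n}\;y\,\big[\kappa(1-2y)-(2-y)\big].$$
For $\kappa>2$ this is positive when $y$ is small. Fix such a $y$, then a small $h$, then a large $\epsilon$. The ordering of the $\bar y_j$ is preserved, and the right side of (6) exceeds one.

(d) We may assume $\kappa>1$. Take $d_1=\kappa$, $d_2=1$ and $h^2=\kappa$. By (5), $\bar y_1\to\sqrt{1+\kappa}/(2\kappa)$ and $\bar y_2/\bar y_1\to\sqrt\kappa>1$. The right side of (6) tends to $(1+\kappa)(1+\kappa^{-1/2})^2/16$. ■

The theorem has two practical consequences.

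- For MSE, $\kappa^2<1+1/s_n$. The design of [1] is therefore exactly optimal, for every second hop and power, once $s_n\ge1/3$, about $-4.8$ dB.
- For MI, $\kappa$ does not change with the source power. The largest price among first hops with a given $\kappa$ is linear in $\kappa$, with an upper bound independent of the number of antennas.

## IV. The Price for a Given Relay-Destination Channel

When the second hop is fixed, the largest price has a closed form.

*Theorem 2:* Fix $\hat H$ and $\epsilon<\sigma_1$, and let $m$ be the number of indices $i\le N_s$ with $\sigma_i>\epsilon$. For both MI and MSE, the supremum of $\Pi$ over first hops of any rank and over targets is
$$\Gamma=1+\frac{(\epsilon\sigma_1-\sigma_m^2)_+^2}{(\sigma_1^2-\sigma_m^2)(\sigma_m^2-\epsilon^2)}, \tag{7}$$
where $0/0=0$. The nominal design with every power multiplied by $\Gamma$ always guarantees the target.

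*Proof:* Write $\beta=\sigma_m$. For $\sigma\ge\beta$ define
$$\psi(\sigma)=\min_{t\ge0}\Big(\sqrt{\sigma^2+\beta^2t}-\epsilon\sqrt{1+t}\Big).$$
The derivative in $t$ has the sign of $\beta^2(\beta^2-\epsilon^2)t-(\epsilon^2\sigma^2-\beta^4)$. It follows that
$$\psi(\sigma)^2=\begin{cases}(\sigma-\epsilon)^2,&\epsilon\sigma\le\beta^2,\\(\sigma^2-\beta^2)(1-\epsilon^2/\beta^2),&\epsilon\sigma>\beta^2.\end{cases}$$
In the second range, the derivative of $(\sigma-\epsilon)^2/\psi(\sigma)^2$ has the sign of $\epsilon\sigma-\beta^2$. This ratio is thus nondecreasing, and its value at $\sigma_1$ is (7).

*Upper bound.* Let $X=\operatorname{diag}(\sqrt{\Gamma q_i})$, and note that $\ell\le m$. Fix $i\le\ell$ and a vector $x$ with $x_i=1$. Since $y=Xx$ is supported on the first $m$ coordinates,
$$\|Hy\|\ge\|\hat Hy\|-\epsilon\|y\|\ge|y_i|\,\psi(\sigma_i)\ge\sqrt{q_i}\,d_i .$$
Consequently
$$1/T_{ii}=\min_{x_i=1}\big(\|x\|^2+\|HXx\|^2\big)\ge1/e_i .$$
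Inactive modes have $T_{ii}=e_i=1$. This proves the claim for MSE. Hadamard's inequality for $I+S^{1/2}TS^{1/2}$ proves it for MI.

*Lower bound.* We may assume $m\ge2$. Take a first hop of rank $n=m$ and any $X$ of rank $m$. Let $b$ be a unit vector in the range of $X$ that is orthogonal to its last $m-1$ columns. Then
$$|b^HXx|\le|x_1|\,\|X\|_F\quad\text{for all }x. \tag{8}$$

By the Courant–Fischer theorem, the range of $X$ contains a unit vector $v$ with $\|\hat Hv\|\le\beta$. Choose a two-dimensional subspace of this range that contains $b$ and $v$. It has an orthonormal basis $u_1,u_2$ that diagonalizes the form $\|\hat Hy\|^2$, with eigenvalues at most $\sigma_1^2$ and $\beta^2$ respectively. Adjust phases so that $b=u_1\cos\phi+u_2\sin\phi$ with $\phi\in[0,\pi/2]$.

Let $t=\tan^2\omega$, $\omega\in[0,\pi/2)$, attain the minimum in $\psi(\sigma_1)$. Put $\theta=\min\{\phi+\omega,\pi/2\}$ and $y=u_1\cos\theta+u_2\sin\theta$. Since $\theta\ge\omega$ and $0\le\theta-\phi\le\omega$,
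$$\|\hat Hy\|-\epsilon\le\sqrt{\sigma_1^2\cos^2\omega+\beta^2\sin^2\omega}-\epsilon=\psi(\sigma_1)\cos\omega\le\psi(\sigma_1)\,b^Hy .$$
A rank-one error directed against $\hat Hy$ gives an $H\in\mathcal H$ with $\|Hy\|=(\|\hat Hy\|-\epsilon)_+$. Write $y=Xx$. By (8), $x_1\ne0$ and
$$x^HGx\le\psi(\sigma_1)^2|x_1|^2\|X\|_F^2 .$$
If $G$ is invertible, then $|x_1|^2\le(G^{-1})_{11}\,x^HGx$. Hence $Q\ge a_1/\psi(\sigma_1)^2$. Apply Lemma 2 and let $s_2,\dots,s_m\to0$ with $s_1$ fixed. The bound tends to $d_1^2/\psi(\sigma_1)^2=\Gamma$. ■

We note the following.

- In terms of the normalized radius $\rho=\epsilon/\sigma_1$ of [1], a saddle point exists for all first hops and powers if and only if $\rho\le(\sigma_m/\sigma_1)^2$.
- For $m\ge2$ and any fixed $\rho\in(0,1)$, the price $\Gamma$ diverges as $\sigma_m\downarrow\epsilon$. Conversely, the monotonicity above gives $\Gamma\le(1-\epsilon^2/\sigma_m^2)^{-1}$. A large price for MI or MSE thus requires a mode only slightly stronger than the error radius.

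## V. The Price Beyond MI and Sum MSE

Call the first hop *white* if $n=N_s$ and all $s_i$ are equal. We may then take $V=I$, and
$$E=(1-w)I+wT.$$
Here $\kappa=1$, so MI and MSE have price one. We ask whether other metrics do as well.

Consider first $L_p=(\operatorname{tr}E^p)^{1/p}$ and $L_\infty=\|E\|$. The case $p=1$ is the sum MSE, and larger $p$ puts more weight on poorly estimated directions.

*Theorem 3:* Let $n\ge2$ and consider white first hops. For $0<p\le1$, always $\Pi=1$. For $1<p\le\infty$,
$$\frac1{16}\,n^{(1-1/p)/2}\ \le\ \sup\Pi\ \le\ n^{(1-1/p)/2},$$
where the supremum is over the first-hop gain and over $\hat H,\epsilon,\tau$. An explicit eigenmode precoder meets the upper bound.

*Proof:* See Appendix IV. ■

The usual fairness metric is $L_{\max}=\max_kE_{kk}$. With perfect CSI it reduces to the sum MSE, because a rotation equalizes the diagonal of $E$ [5]. Under uncertainty, no constant power margin preserves this reduction.

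*Theorem 4:* Let all nodes have two antennas, with any white first hop. Let $\epsilon\ge1$, $d\ge2\epsilon$ and $\hat H=\operatorname{diag}(d+\epsilon,1+\epsilon)$. For $L_{\max}$ and the target $\tau=1-w/2$,
$$\Pi\ge\sqrt\epsilon/32 .$$

*Proof:* See Appendix V. ■

These results limit the metrics to which [1] can be extended.

- The sum MSE is the last member of the family $L_p$ whose price is bounded independently of $n$.
- In Theorem 4, taking $d\gg\epsilon\gg1$ makes the price arbitrarily large while $\rho$ is arbitrarily small. On the same channels, the sum MSE has price one.

## VI. Numerical Results

The table evaluates (7) at $\rho=0.1$. Each entry is the smallest power margin that suffices for all first hops and targets.

| $\sigma_m/\sigma_1$ | $\ge0.317$ | 0.2 | 0.15 | 0.11 | 0.101 |
|---|---|---|---|---|---|
| $\Gamma$ (dB) | 0 | 0.5 | 1.7 | 6.7 | 16.2 |

Theorem 1 also certifies the MSE design in most of the $4\times4$ Rayleigh trials of [1] with $\gamma_r=100$. There, the smallest eigenvalue of $H_{sr}^HH_{sr}$ is exponential with mean $1/4$ [15]. Hence $s_n\ge1/3$, and the design is exactly optimal, with probability at least $\exp(-4/300)>0.98$.

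## VII. Conclusions

For MI and MSE, the saddle point of [1] holds for all second hops exactly when $\kappa\le2$, and for all first hops exactly when $\epsilon\sigma_1\le\sigma_m^2$. Beyond these thresholds, the largest power price is of order $\kappa$ in the first case and is given by (7) in the second. Even with a white first hop, the price grows polynomially with the number of streams for Schatten exponents above one, and it is unbounded for the largest per-stream MSE.

The sharp constants in Theorems 1 and 3 remain open. We have also not identified the optimal robust precoder for an individual instance without a saddle point.

## Appendix I: Matrix Facts

Besides the Weyl, Courant–Fischer, interlacing and Hadamard inequalities [13], we use three standard facts.

**F1.** If $Z$ is square, $\|Z\|\le1$ and $c_{ij}\ge0$, then $\sum_{i,j}c_{ij}|Z_{ij}|^2\le\sum_ic_{i\pi(i)}$ for some permutation $\pi$. Indeed, $(|Z_{ij}|^2)$ is doubly substochastic, so it lies entrywise below a convex combination of permutation matrices [12, Ch. 2].

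**F2.** For positive semidefinite $M$ and $N$, $\operatorname{tr}(MN)$ is at least the sum of the products of their eigenvalues taken in opposite orders [12, Ch. 9].

**F3.** If $X^HH^HHX$ has eigenvalues $g_1\ge\dots\ge g_n$, then $\|X\|_F^2\ge\sum_ig_i/\sigma_i(H)^2$, with $0/0=0$ (compare [5]). To see this, let $H^\dagger$ be the pseudoinverse, use $\|X\|_F\ge\|H^\dagger HX\|_F$, and apply F2 on the range of $H$.

## Appendix II: Proofs of Proposition 1 and Lemma 2

*Proposition 1.* For known $H$ and a power budget, each loss in (2) is minimized by sending the $i$th strongest first-hop mode along the $i$th right singular vector of $H$ [2], [3]. The required power is therefore nonincreasing in each $\sigma_i(H)$. Weyl's inequality gives $\sigma_i(H)\ge d_i$ on $\mathcal H$, so the supremum is attained at $H_w$.

On $H_w$, the derivative of the loss with respect to $q_i$ is
$$-\frac{a_id_i^2e_i^2}{1+\chi a_ie_i}.$$
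It equals $-w_id_i^2$ at $q_i=0$ and increases strictly when $d_i>0$. The scalar problem is convex and strictly feasible. Its optimality conditions give a $\mu>0$ such that mode $i$ is active exactly when $w_id_i^2>\mu$, in which case the derivative equals $-\mu$. Since $w_id_i^2$ is nonincreasing, the active modes come first.

Replacing $(\hat H,\epsilon,X)$ by $(\hat H/\sqrt\mu,\epsilon/\sqrt\mu,\sqrt\mu X)$ preserves $\Pi$ and makes $\mu=1$. Then $d_i^2e_i^2=1/a_i+\chi e_i\le1/w_i$, which gives (3). ■

*Lemma 2.* On $H_w$, both losses are at most $\sum_ia_i/(q_id_i^2)$. Taking $q_i$ proportional to $\sqrt{a_i}/d_i$ yields
$$\tau P_{\rm csi}\le\Big(\sum_i\sqrt{a_i}/d_i\Big)^2 .$$
If $L(X,H)\le\tau$, then $\operatorname{tr}(AT)\le\tau'=\exp(\tau)-1$ for both metrics, and so $T\preceq(\tau'/a_n)I$. For small $\tau$,
$$G^{-1}=T(I-T)^{-1}\preceq T/(1-\tau'/a_n).$$
Hence $P_{\rm rob}\ge Q(1-\tau'/a_n)/\tau'$. Divide the two bounds and let $\tau\to0$. ■

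## Appendix III: Proof of Lemma 1

Put
$$y_i=\frac1{d_i},\qquad \delta_i=d_i+\frac1{q_id_i},\qquad t_i=\frac{\epsilon}{\delta_i+2\epsilon}\in\Big(0,\frac12\Big).$$
Direct substitution gives
$$a_i/q_i=r_i\delta_i,\qquad 1/(1-e_i)=\delta_iy_i,\qquad a_ie_i=r_iy_i. \tag{9}$$

*Step 1: a square factor.* Let $C=\operatorname{diag}(\sqrt{1-e_i})$, $C_0=\operatorname{diag}(\sqrt{e_i})$ and $K=CHX+C_0$. The matrix $[C\ \ C_0]$ has orthonormal rows, so $K^HK\preceq I+G$. Also
$$K=CJX,\qquad J=H+\operatorname{diag}\big(1/(q_id_i)\big).$$
With $\Lambda=\operatorname{diag}(\delta_i+\epsilon)$ we have $\|J-\Lambda\|\le\epsilon$. Thus $J$ is invertible, and
$$\operatorname{tr}(AT)\le\|A^{1/2}X^{-1}J^{-1}C^{-1}\|_F^2. \tag{10}$$

*Step 2: inverting the ball.* We use the classical description of matrix balls by quadratic inequalities [14]. Let $Y=J^{-1}$ and $M=\Lambda^2-\epsilon^2I$. The bound on $J-\Lambda$ gives $(I-\Lambda Y)^H(I-\Lambda Y)\preceq\epsilon^2Y^HY$. Completing the square,
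$$(M^{1/2}Y-M^{-1/2}\Lambda)^H(M^{1/2}Y-M^{-1/2}\Lambda)\preceq\epsilon^2M^{-1}.$$
Hence $Y=M^{-1/2}(\Lambda+\epsilon Z)M^{-1/2}$ for some $Z$ with $\|Z\|\le1$. Since $\delta_i/M_{ii}=t_i/\epsilon$, substituting this and (9) in (10) gives
$$\operatorname{tr}(AT)\le\sum_ir_iy_i|1-t_i+t_iZ_{ii}|^2+\sum_{i\ne j}r_iy_jt_it_j|Z_{ij}|^2 .$$
By convexity, $|1-t_i+t_iZ_{ii}|^2\le1-t_i+t_i|Z_{ii}|^2$. Fact F1 now provides a permutation $\pi$ such that
$$\operatorname{tr}(AT)-\sum_ia_ie_i\le\sum_{i:\pi(i)\ne i}r_it_i\big(t_{\pi(i)}y_{\pi(i)}-y_i\big). \tag{11}$$

*Step 3: bounding the permutation.* For fixed $r$, $y$ and $\pi$, the right side of (11) is affine in each $t_i$. Its maximum over $[0,1/2]^\ell$ is therefore attained at a vertex. Let $\mathcal A$ consist of the indices moved by $\pi$ that have $t_i=1/2$ at this vertex. Extend the restriction of $\pi$ to $\mathcal A\cap\pi^{-1}(\mathcal A)$ to a permutation $\pi'$ of $\mathcal A$. This adds only positive terms, so (11) is at most
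$$\frac14\sum_{i\in\mathcal A}r_i\big(y_{\pi'(i)}-2y_i\big). \tag{12}$$

Let $\Phi(y)=2\int_0^y\zeta(u)\,du$. For all $i,j$,
$$r_i(y_j-2y_i)\le\Phi(y_j)-\Phi(y_i),$$
as the following three cases show.

- If $y_j>2y_i$, then $d_i>2d_j$ and (4) gives $r_i\le2\zeta(2y_i)$. The left side is at most $\Phi(y_j)-\Phi(2y_i)$.
- If $y_i\le y_j\le2y_i$, the left side is nonpositive and the right side is nonnegative.
- If $y_j<y_i$, the left side is at most $2r_i(y_j-y_i)\le2\zeta(y_i)(y_j-y_i)$, which is at most the right side.

Summing over the cycles of $\pi'$ shows that (12) is nonpositive. This proves the trace inequality.

*Step 4: the determinant.* We pass to principal submatrices, as is done for point-to-point capacity in [7]. Let $\lambda_1\le\dots\le\lambda_\ell$ be the eigenvalues of $N=A^{1/2}TA^{1/2}$. Let $z_1\le\dots\le z_\ell$ be the numbers $a_ie_i$ in increasing order, and let $\mathcal I$ be the set of modes giving the $k$ smallest. Using the subscript $\mathcal I$ for principal submatrices,
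$$(N^{-1})_{\mathcal I}\succeq A_{\mathcal I}^{-1/2}\big(I+X_{\mathcal I}H_{\mathcal I}^HH_{\mathcal I}X_{\mathcal I}\big)A_{\mathcal I}^{-1/2}.$$
Both (4) and the norm constraint on $H$ pass to $\mathcal I$. Interlacing and the trace inequality for $\mathcal I$ therefore give
$$\sum_{i\le k}\lambda_i\le\operatorname{tr}\big[\big((N^{-1})_{\mathcal I}\big)^{-1}\big]\le\sum_{i\le k}z_i\qquad(1\le k\le\ell).$$
By concavity of the logarithm and summation by parts,
$$\sum_i\ln\frac{1+\lambda_i}{1+z_i}\le\sum_i\frac{\lambda_i-z_i}{1+z_i}\le0,$$
because the coefficients $1/(1+z_i)$ are positive and nonincreasing. ■

## Appendix IV: Proof of Theorem 3

The loss $L_p$ is a nonincreasing symmetric function of the eigenvalues of $G$. By F3 and Weyl's inequality, $P=P_{\rm csi}$ is attained on $H_w$ by an eigenmode allocation $q$ with $e_1\le\dots\le e_n$. Let $1,\dots,\ell$ be its active modes.

*The precoder.* For $i\le\ell$ use the powers
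$$q_i'=\max_{i\le k\le\ell}\frac{q_kd_k}{d_i}.$$
Let $x$ be supported on the first $k\le\ell$ coordinates and put $y=Xx$. The sum $\sum_id_i|y_i|^2$ is at least $d_k\|y\|^2$ and at least $q_kd_k\|x\|^2$. Taking the inner product of $Hy$ with $y$ over the first $k$ coordinates gives, for every $H\in\mathcal H$,
$$\|y\|\,\|Hy\|\ge\sum_{i\le k}d_i|y_i|^2\ge\sqrt{q_k}\,d_k\|x\|\,\|y\| .$$
By Courant–Fischer, the $k$th largest eigenvalue of $G$ is at least $q_kd_k^2$. The target is therefore guaranteed.

*Its power.* For finite $p$, let $f(e)=(1-w+we)^p$. The Lagrange condition on the active modes is $f'(e_i)d_i^2e_i^2=\mu>0$. Hence
$$q_i=f'(e_i)e_i(1-e_i)/\mu,\qquad q_id_i=(1-e_i)\sqrt{f'(e_i)/\mu}.$$
For $p\le1$, the sequence $q_id_i$ is nonincreasing. Thus $q'=q$ and $\Pi=1$.

For $p>1$, put $\alpha=(1-1/p)/2$. For $i\le k\le\ell$, let $u=e_i/e_k\le1$ and $v=f'(e_i)/f'(e_k)$, so that $v\ge u^{p-1}$. Then
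$$d_k/d_i=u\sqrt v\le(uv)^{1-\alpha}\le(q_i/q_k)^{1-\alpha}.$$
For $p=\infty$ all the $e_i$ are equal, and $d_k/d_i=(q_i/q_k)^{1/2}$. In both cases $q_i'\le P^\alpha q_i^{1-\alpha}$. Hölder's inequality gives $\sum_iq_i'\le n^\alpha P$.

*Lower bound.* Use the channels from the proof of Theorem 1(c), with
$$d_1=\dots=d_{n-1}=d=(n-1)^{1-\alpha},\qquad d_n=1,\qquad h^2=d.$$
By (5), for large $\epsilon$ the $i$th diagonal entry of $(H_{i,h}^HH_{i,h})^{-1}$ exceeds $1/(4d)$ for each $i<n$. Fix such an $\epsilon$, let $\tau$ be small, and set $1-w=\tau^2$.

A precoder that guarantees the target has $T\preceq E\preceq\tau I$, so $G\succeq(1/\tau-1)I$. For square matrices this is equivalent to
$$XX^H\succeq(1/\tau-1)(H^HH)^{-1}.$$
Read diagonal entry $i<n$ with $H=H_{i,h}$, and entry $n$ with $H=H_w$. Summing,
$$P_{\rm rob}\ge(1/\tau-1)\big(1+(n-1)^\alpha/4\big).$$

On $H_w$, the allocation $q_n=c$ and $q_i=c/(n-1)$ for $i<n$ has power $2c$. It gives $e_n\le1/c$ and $e_i\le(n-1)^{-1/p}/c$, so its loss is at most $n\tau^2+2/c$. Thus $P_{\rm csi}\le4/(\tau-n\tau^2)$. Letting $\tau\to0$,
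$$\sup\Pi\ge\frac{4+(n-1)^\alpha}{16}\ge\frac{n^\alpha}{16}.\qquad■$$

## Appendix V: Proof of Theorem 4

The target requires $T_{11},T_{22}\le1/2$. By the formula for a $2\times2$ inverse, this is equivalent to
$$1+|G_{11}-G_{22}|\le\det G. \tag{13}$$
Every $H\in\mathcal H$ has $|\det H|\ge d$. A relay that knows $H$ satisfies (13) by taking $X$ to be $d^{-1/2}$ times a unitary matrix that equalizes $G_{11}$ and $G_{22}$. Hence $P_{\rm csi}\le2/d$.

Now let $X$ satisfy (13) on all of $\mathcal H$. Put
$$P=\|X\|_F^2,\qquad \nu=|\det X|^2\le P^2/4,\qquad B=X\operatorname{diag}(1,-1)X^H .$$
Then
$$G_{11}-G_{22}=\operatorname{tr}(H^HHB),\qquad |B_{22}|\le P,\qquad \nu=|B_{12}|^2-B_{11}B_{22}.$$

At $H_w=\operatorname{diag}(d,1)$, condition (13) reads $1+|d^2B_{11}+B_{22}|\le d^2\nu$. Therefore $\nu\ge d^{-2}$ and
$$|B_{11}|\le\nu+P/d^2\le(1+P)\nu .$$

Next take
$$H=\begin{bmatrix}d+1&h\\-\bar h&2\end{bmatrix},\qquad |h|^2=2\epsilon-1\ge\epsilon .$$
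Here $\|H-\hat H\|=\epsilon$, $\det H=2d+2\epsilon+1\le4d$, and $(H^HH)_{12}=(d-1)h$. For a suitable phase of $h$,
$$|\operatorname{tr}(H^HHB)|\ge2(d-1)|h||B_{12}|\ge d\sqrt\epsilon\,|B_{12}| .$$
By (13), $|B_{12}|\le16d\nu/\sqrt\epsilon$.

Substituting both bounds in the identity for $\nu$ and dividing by $\nu$ gives
$$1\le64d^2P^2/\epsilon+P(1+P).$$
If $P<\sqrt\epsilon/(16d)$, then $P<1/32$ and the right side is less than one. Hence $P_{\rm rob}\ge\sqrt\epsilon/(16d)$, and $\Pi\ge\sqrt\epsilon/32$. ■
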